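# Monotone mean-variance problem with a random interest rate and the limits of semiclosed solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which portfolio problems in an incomplete Brownian market have a semiclosed solution. By this we mean one finite list of finite-dimensional forward and backward stochastic differential equations, solved one after another, that gives the optimal wealth for all random coefficients within a fixed bound. The equations must be uniquely solvable and stable in probability. Market-dependent constants, such as Lagrange multipliers, are allowed under a Hölder condition. We consider all nondecreasing concave utilities whose conjugates are finite with at most polynomial growth. At zero interest, a semiclosed solution exists exactly for HARA utilities. With a random interest rate, it exists exactly for pure powers and the logarithm. Among the divergence preferences generated by these utilities, exactly the power divergences have one at zero interest, and none has one when the rate is random. In particular, the monotone mean-variance problem with a random interest rate, left open by Hu, Shi and Xu, has no solution of this form, even without trading constraints.

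**Key words.** monotone mean-variance, random coefficients, random interest rate, HARA utility, decoupling of forward-backward systems

**Mathematics Subject Classification (2020)** 91G10, 91B16, 93E20, 60H30

## 1 Introduction

The mean-variance (MV) criterion can prefer a payoff to another that is larger in every state. Maccheroni et al. [20] remove this defect with the monotone mean-variance (MMV) criterion, a robust criterion with a quadratic penalty on the change of measure. Trybuła and Zawisza [25] solve the MMV problem in a stochastic factor model and recover the MV portfolio. Strub and Li [24] and Černý [6] trace this agreement to the continuity of prices. Shen and Zou [23] add cone constraints, and Černý, Ruf and Schweizer [7] treat independent returns with jumps. Hu, Shi and Xu [13] allow random excess returns and volatilities, and express the solution through one backward stochastic differential equation (BSDE). Their interest rate is deterministic, and they ask how to proceed when it is random. For the classical MV problem with a random rate, a Riccati BSDE followed by a linear BSDE suffices [17, 18].

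Their question is part of a wider one. Hu, Imkeller and Müller [12] solve the exponential, power and logarithmic utility problems by a single BSDE. For other utilities, Horst et al. [11] obtain a fully coupled forward-backward system, studied further by Fromm and Imkeller [10]. It is observed in [11] that the method of [12] depends on a separation of variables which is available only in the classical cases. However, the failure of that ansatz does not exclude a longer chain of equations. Indeed, in complete markets [11] reduces the coupled system, for a wide class of utilities, to a forward equation, a backward equation and one constant.

This paper settles when such a chain exists in incomplete markets. We allow any finite number of equations, of any finite dimension, with no prescribed form for their drivers. We require that the same chain work for all predictable coefficients within a fixed bound, that it be well posed, and that market-dependent constants enter in a Hölder manner (Definitions 2.1 and 2.2). For the utilities of Section 2, Theorems 5.2 and 5.3 give the following complete list of solvable cases.

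| | zero interest rate | random interest rate |
|---|---|---|
| expected utility | HARA utilities | pure powers and the logarithm |
| monotone divergence preferences | power divergences, including entropy and MMV | none |

The last entry shows that the deterministic rate in [13] is indispensable for a solution of this kind. The theorems do not exclude formulas for particular models, or descriptions by coupled or infinite-dimensional equations.

The nearest earlier classifications that we know of concern fund separation, which also singles out HARA utilities (Cass and Stiglitz [4]), and finite-dimensional realizations of forward rate models (Björk and Svensson [3]). In our problem it is not enough to show that the value function has no finite-dimensional realization, because a chain may alternate between forward and backward equations and seek only the optimal path. We therefore treat the chain as a communication protocol between the past and the future. This viewpoint is borrowed from the lower bounds of Luo and Tsitsiklis [19] for distributed root finding and of Chan and Chen [8] for intersecting two curves in several passes. Here there is one participant for each Brownian past, and the messages are only continuous in probability. The main new step, Lemma 4.3, uses the alternation of traded and untraded noise to defeat each further round.

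The paper is arranged as follows. Section 2 gives the model and the definitions. Section 3 constructs a family of test markets, and Section 4 shows that no finite chain can solve all of them. Section 5 proves the classification. Section 6 compares the MMV and MV problems, and Section 7 concludes.

## 2 Problem formulation

Let $W=(W_1,\dots,W_n)'$, $n\ge2$, be a Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. Write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. There is a bank account and one stock, and wealth satisfies
$$dX_t=(r_tX_t+\pi_t\mu_t)\,dt+\pi_t\,dW_{1,t},\qquad X_0=x, \tag{2.1}$$
where $\pi$ is predictable and $\int_0^T\pi_t^2dt<\infty$ a.s.

Fix $\delta>0$, which may be arbitrarily small. A *market* is a predictable process $c=(r,\mu)$ with $0\le r\le\delta$ and $|\mu|\le\delta$. Let $\mathcal M$ be the set of markets and $\mathcal M_0$ the subset with $r=0$. Put
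$$\operatorname{dist}(c,c')=\mathbb E\int_0^T|c_t-c_t'|\,dt .$$

A *utility* is a function
$$u(x)=\inf_{y>0}\{f(y)+xy\}\in[-\infty,\infty),$$
where $f:(0,\infty)\to\mathbb R$ is convex and not affine, and $|f(y)|\le C(y^q+y^{-q})$ for some $C,q$. No smoothness is assumed. Let $I=-f'_+$ and $\mathcal I=(I(\infty),I(0+))$. This is the largest open interval on which $u$ is finite and strictly increasing.

We call $u$ *HARA* (of hyperbolic absolute risk aversion) if, for some constants $\alpha_0,\alpha_1$,
$$-yI'(y)=\alpha_1I(y)+\alpha_0,\qquad y>0. \tag{2.2}$$
Its risk tolerance $-u'/u''$ on $\mathcal I$ is then $\mathcal T(x)=\alpha_1x+\alpha_0$. The case $\alpha_1=0$ is exponential utility. The case $\alpha_0=0$ consists, up to positive affine transformations, of $\log x$ and the *pure powers* $x^\nu/\nu$ ($\nu<1$, $\nu\ne0$) and $-(x^-)^\nu$ ($\nu>1$).

We study the problems
$$\sup_\pi\ \mathbb E[u(X_T)] \tag{2.3}$$
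and
$$\sup_\pi\ \mathcal U(X_T),\qquad \mathcal U(\xi)=\sup_{\gamma\in\mathbb R}\{\gamma+\mathbb E[u(\xi-\gamma)]\}. \tag{2.4}$$
The functional $\mathcal U$ is the *divergence preference* with penalty $f$. In dual form it is the infimum of $\mathbb E[\Lambda\xi+f(\Lambda)]$ over probability densities $\Lambda$; see [2]. HARA utilities correspond to the power divergences $f''(y)=Cy^{-\alpha_1-1}$. The MMV criterion with risk aversion $\theta>0$ is the case
$$f(y)=\frac{y^2-1}{2\theta},\qquad u(x)=-\frac1{2\theta}-\frac\theta2(x^-)^2. \tag{2.5}$$

To treat all utilities together, we take the suprema in (2.3) and (2.4) over bounded wealth processes. We call a wealth process $X$ *optimal* if some maximizing sequence $X^m$ of bounded wealth processes satisfies $X^m_t\to X_t$ in probability for every $t$.

This includes the MMV optimizers in the sense of [13], where $\mathbb E\int_0^T\pi_t^2dt<\infty$ is required. Indeed, bounded wealth processes have such portfolios. Conversely, stopping such a portfolio when $|X|$ reaches $m$ approximates its wealth in $L^2$, where the MMV functional is continuous.

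We now describe semiclosed solutions. Consider the chain
$$\begin{aligned}
dF^j&=b^j(t,c,\Theta^{j-1},F^j)\,dt+\sigma^j(t,c,\Theta^{j-1},F^j)\,dW, & F_0^j&=h^j(Y^1_0,\dots,Y_0^{j-1}),\\
dY^j&=-g^j(t,c,\Theta^{j-1},F^j,Y^j,Z^j)\,dt+Z^jdW, & Y^j_T&=\ell^j(F^1_T,\dots,F^j_T),
\end{aligned} \tag{2.6}$$
for $j=1,\dots,k$, where $\Theta^j=(F^i,Y^i,Z^i)_{i\le j}$. The wealth is one of the components of $F^j$ or $Y^j$, or is generated by a portfolio that is a nonanticipating function of $(c,\Theta^k)$. We use only the following two properties of such a chain.

**Definition 2.1.** A *scheme of size $(k,d)$* on $\mathcal M$ or $\mathcal M_0$ assigns to each market $c$ adapted $\mathbb R^d$-valued processes $Y^1(c),\dots,Y^k(c)$ and a real adapted process $X(c)$, such that the following hold for each $t$.

- **(A1)** Suppose that $c=c'$ on $[0,t]$ and that $Y_t^i(c)=Y_t^i(c')$ a.s. for all $i<j$. If $j\le k$, then $Y^j_t(c)=Y^j_t(c')$ a.s. on every $A\in\mathcal F_t$ on which $c=c'$ throughout $[0,T]$. If $j=k+1$, then $X_t(c)=X_t(c')$ a.s.
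- **(A2)** If $\operatorname{dist}(c^m,c)\to0$, then $Y^j_t(c^m)\to Y^j_t(c)$ in probability for every $j$.

For (2.6), property (A1) follows from uniqueness of solutions. Uniqueness on $[0,t]$, applied to one equation after another, shows that $\Theta^{j-1}$ and $F^j$ agree in the two markets up to time $t$. Uniqueness on $A\times[t,T]$ then gives the same $Y_t^j$ on $A$. Property (A2) is a weak form of stability. Both hold, for instance, if the data in (2.6) are continuous and uniformly Lipschitz in the unknown processes. The definition itself imposes no growth condition and also permits path-dependent data.

**Definition 2.2.** A problem has a *semiclosed solution* on $\mathcal M$ or $\mathcal M_0$ if there are schemes $X^a$ of a common size, indexed by $a$ in an arbitrary set, and a choice $c\mapsto a(c)$, such that $X^{a(c)}(c)$ is optimal for every $c$ and the following holds.

- **(A3)** For every market $c^0$ there is $\chi>0$ such that, for all $t$ and all $q<\infty$,
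$$\|X_t^{a(c)}(c)-X_t^{a(c^0)}(c)\|_q=O\big(\operatorname{dist}(c,c^0)^\chi\big)\quad\text{as }c\to c^0 .$$

The index $a$ represents information supplied from outside the chain, such as a budget multiplier or the optimal $\gamma$ in (2.4). Condition (A3) is void if there is no such information. It holds if $a(\cdot)$ is locally Hölder and $X^a_t(c)$ is locally Lipschitz in $a$ in each $L^q$, uniformly in $c$.

## 3 Test markets

Put $\tau=T/2$. A scheme learns about the market after $\tau$ only through the $kd$ random numbers $Y^1_\tau,\dots,Y^k_\tau$. We shall construct continuations of the market whose marginal value at $\tau$ depends on arbitrarily many parameters.

Split $(\tau,T]$ into six equal periods $(t_{i-1},t_i]$. Fix $0<\delta'\le\delta$ and $1\le\rho_1\le\rho_2\le e^{\delta T/12}$, and set
$$\bar u(x)=\tfrac12u(\rho_1x)+\tfrac12u(\rho_2x).$$
This is again a utility; the growth bound follows from $\bar f(y)\le\frac12f(y/\rho_1)+\frac12f(y/\rho_2)$. We write $\bar f,\bar I,\bar{\mathcal I}$ for the associated objects. Note that $x\in\bar{\mathcal I}$ whenever $\rho_1x,\rho_2x\in\mathcal I$.

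Applying the normal distribution function to standardized increments, form uniform variables $U_1,U_5$ from $W_2$ in periods 1 and 5, and $U_2,U_3$ from $W_1$ in periods 2 and 3. In every test market the rate is zero before period 6. During period 6 it is constant in time, and the bank account grows by $\rho_1$ if $U_5\le\frac12$ and by $\rho_2$ otherwise. For $\rho_1=\rho_2=1$ the test markets thus lie in $\mathcal M_0$.

Let $\zeta=\cos2\pi U_3+\cos4\pi U_3$. Expansion in complex exponentials gives $\mathbb E\zeta=0$ and $\mathbb E\zeta^m>0$ for all $m\ge2$. For $s\in[0,1]$ and $|\varepsilon|\le\varepsilon_0$, consider the densities
$$H=\big(1+\varepsilon\zeta\mathbf 1_{\{U_2\le s\}}\big)H_*,\qquad H_*=\exp\Big(-\delta'(W_{1,t_4}-W_{1,t_3})-\frac{\delta'^2T}{24}\Big).$$
Since $\zeta$ is a bounded Lipschitz function of a Brownian increment, its martingale representation has a bounded integrand. Hence, for small $\varepsilon_0$, we have $H=\mathcal E(-\int\mu^HdW_1)_T$ with $|\mu^H|\le\delta'$. The process $\mu^H$ vanishes outside periods 3 and 4 and depends only on the increments of $W_1$ after $t_1$. Define
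$$v_H(x)=\inf_{y>0}\{\mathbb E\bar f(yH)+xy\},\qquad I_H(y)=\mathbb E[H\bar I(yH)].$$

In the variable $\log y$, the function $I_*:=I_{H_*}$ is a Gaussian convolution of the nonconstant monotone function $\bar I$. It is therefore analytic, has negative derivative, and maps onto $\bar{\mathcal I}$. The same is true of
$$I_H=(1-s)I_*+sI_\varepsilon,\qquad I_\varepsilon(y):=\mathbb E\big[(1+\varepsilon\zeta)I_*((1+\varepsilon\zeta)y)\big].$$
Thus $p_H:=v_H'=I_H^{-1}$ is analytic on $\bar{\mathcal I}$, with $p_H'<0$. Write $p_*=I_*^{-1}$.

**Lemma 3.1.** Suppose that $\bar u$ is not HARA. Then the functions $p_H$ span an infinite-dimensional space. Moreover, there are three of them whose graphs have no point in common.

**Proof:** Let $D=y\,d/dy$. The Gaussian convolution is injective, and it maps each of the spaces $\operatorname{span}\{1,y^{\alpha}\}$ and $\operatorname{span}\{1,\log y\}$ onto itself. The hypothesis therefore gives
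$$DI_*\notin\operatorname{span}\{1,I_*\}. \tag{3.1}$$
In Steps 1 and 2 we assume that the $p_H$ span a space of finite dimension $R$.

**Step 1:** We show that $I_\varepsilon\in\operatorname{span}\{1,I_*\}$.

Fix $\varepsilon$, and put $g=(I_\varepsilon-I_*)\circ p_*$ and $\phi_s(z)=z+sg(z)$. Then $p_H(\phi_s(z))=p_*(z)$. We must show that $g$ is affine.

Otherwise choose $z_0$ with $g(z_0)g'(z_0)g''(z_0)\ne0$. After rescaling $s$ by a nonzero factor, and reflecting the real line if necessary, we may assume that $g'(z_0)=-1$ and that $g''>0$ on some $[z_0,z_1]$. The function $s\mapsto\phi_s(z_1)-\phi_s(z_0)$ is affine and is positive at $s=0$ and $s=1$. So, for small $h>0$, the set
$$\mathcal D=\{(s,x):-h<s<1+h,\ \phi_s(z_0)<x<\phi_s(z_1)\}$$
is open and connected. On $[z_0,z_1]$, the function $\phi_s$ is convex for $s\ge0$ and has positive derivative for $-h<s\le0$. Hence, for $(s,x)\in\mathcal D$, the equation $\phi_s(z)=x$ has a unique root $z(s,x)\in(z_0,z_1)$, and this root is simple. The function $P(s,x)=p_*(z(s,x))$ is thus analytic on $\mathcal D$.

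On a small open rectangle in $\mathcal D$, the functions $P(s,\cdot)$ are restrictions of functions $p_H$. There all determinants $\det(P(s_i,x_j))_{0\le i,j\le R}$ vanish. By the identity theorem they vanish on every open rectangle in $\mathcal D$ that meets this one. By connectedness they vanish on every open rectangle in $\mathcal D$.

Let $x^*=\phi_1(z_0)$ and fix $x^{**}\in(x^*,\phi_1(z_1))$. Since $g(z_0)\ne0$, there is an open interval $S$ with endpoint $1$ such that $S\times[x^*,x^{**}]\subset\mathcal D$. The functions $P(s,\cdot)$, $s\in S$, span a finite-dimensional space of Lipschitz functions on $(x^*,x^{**})$. Their pointwise limit $P(1,\cdot)$ belongs to this space. But $\partial_xP(1,x)=p_*'(z)/\phi_1'(z)$ is unbounded as $x\downarrow x^*$, a contradiction.

**Step 2:** We contradict (3.1).

For $m\ge2$,
$$\partial_\varepsilon^mI_\varepsilon(y)\big|_{\varepsilon=0}=\mathbb E[\zeta^m]\;\partial_z^m\big(zI_*(zy)\big)\big|_{z=1}. \tag{3.2}$$
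Taking $m=2,3$ and using Step 1, we find constants $C_0,C_1$ with
$$(D^2+D)I_*=C_0+C_1I_*,\qquad (D-1)(C_0+C_1I_*)\in\operatorname{span}\{1,I_*\}.$$
By (3.1), $C_1=0$. Hence $I_*(y)=C_0\log y+C_2/y+C_3$, and monotonicity together with (3.1) forces $C_0<0<C_2$.

It follows that $I_\varepsilon-I_*$ is the constant $C_0\mathbb E[(1+\varepsilon\zeta)\log(1+\varepsilon\zeta)]$, which is nonzero for $\varepsilon\ne0$. So the translates of $p_*$ over an interval span a finite-dimensional space, and $p_*$ solves a linear differential equation with constant coefficients. A solution of such an equation that tends to zero at $+\infty$ does so exponentially. This contradicts $xp_*(x)\to C_2$.

**Step 3:** We prove the second assertion.

If $\varepsilon\mapsto I_\varepsilon(y)$ were constant for some $y$, then (3.2) would make $zI_*(zy)$ affine in $z$, contrary to (3.1). By analyticity, for each $y$ only finitely many $\varepsilon$ satisfy $I_\varepsilon(y)=I_*(y)$. Choose $\varepsilon_1$ with $I_{\varepsilon_1}\not\equiv I_*$. These two functions agree at no more than countably many points, so we can choose $\varepsilon_2$ with $I_{\varepsilon_2}\ne I_*$ at all of them. $\Box$

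From now until the end of Section 4, assume that $\bar u$ is not HARA. Fix $(k,d)$, put $N=(d+1)^k$, and give the cube $Q=[-1,1]^N$ the maximum norm.

Choose finitely many densities $H_l$, including the three from Lemma 3.1, such that
$$\mathcal V=\Big\{\sum_l w_lp_{H_l}:\sum_lw_l=0\Big\}$$
has dimension at least $N+2$. A probability vector $(\lambda_l)$ defines a market: compare $U_1$ with the partial sums of $\lambda$ to select $l$ with probability $\lambda_l$, and use $\mu=\mu^{H_l}$. Let $c^0$ be the market with equal weights.

*After $c^0$ has been fixed*, choose any $x_0\in\bar{\mathcal I}$. Evaluation at $x_0$ is nonzero on $\mathcal V$. By analyticity, there are $x_-<x_0<x_+$ in $\bar{\mathcal I}$ such that the three evaluations are linearly independent on $\mathcal V$. So there are linearly independent $e_1,\dots,e_N\in\mathcal V$ that vanish at $x_\pm$, with $e_1(x_0)\ne0$. After scaling them down, we obtain strictly positive probability vectors $\lambda(b)$, affine in $b\in Q$ and uniform at $b=0$, for which
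$$v_b:=\sum_l\lambda_l(b)v_{H_l}\quad\text{satisfies}\quad v_b'=v_0'+\sum_{i=1}^Nb_ie_i .$$

Let $J=[x_-,x_+]$, and let $J_0\subset(x_-,x_+)$ be a compact neighborhood of $x_0$ on which $e_1$ does not vanish. Put $p_b=v_b'$ on $J$, and extend $p_b$ continuously to $\mathbb R$ with slope $-1$. Then $p_b(x)$ does not depend on $b$ for $x\notin(x_-,x_+)$. For some $L\ge1$,
$$L^{-1}\le\frac{p_b(x)-p_b(x')}{x'-x}\le L,\qquad |p_b(x)-p_{b'}(x)|\le L|b-b'|. \tag{3.3}$$

For an $\mathcal F_\tau$-measurable $\beta$ with values in $Q$, let $c^\beta$ be the market with weights $\lambda(\beta)$, and let $V_\beta(x)$ be the value of (2.3) in it. All these markets have $r=\mu=0$ on $[0,\tau]$. We have $c^\beta=c^{\beta'}$ on $\{\beta=\beta'\}$, and $\beta\mapsto c^\beta$ is continuous for convergence in probability.

Let $G\subset L^2(\mathcal F_\tau)$ be the space of integrals $\int_0^\tau\pi\,dW_1$ with $\mathbb E\int_0^\tau\pi^2dt<\infty$. Its orthogonal complement $G^\perp$ consists of the constants plus the integrals with respect to $W_2,\dots,W_n$.

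**Lemma 3.2.** Let $x\in J$.

1. There is a unique $\xi=\xi(x,\beta)\in x+G$ with $p_\beta(\xi)\in G^\perp$. It takes values in $J$.
2. $V_\beta(x)=\mathbb Ev_\beta(\xi)$, and $|V_\beta(x)-v_0(x)|\le C\,\mathbb P(\beta\ne0)$ with $C$ independent of $x$ and $\beta$.
3. If bounded wealth processes $X^m$ in $c^\beta$ satisfy $X_0^m\to x$ and $\mathbb Eu(X_T^m)\to V_\beta(x)$, then $X^m_\tau\to\xi$ in probability.

**Proof:** By (3.3), $\xi\mapsto\mathbb E\int_x^\xi p_\beta(z)\,dz$ is continuous and strongly concave on $x+G$. Its unique maximizer is characterized by $\eta:=p_\beta(\xi)\in G^\perp$.

To locate $\xi$, we use a stopping argument of the kind used for the variance-optimal measure in [22]. Let $\xi_t,\eta_t$ be the martingales closed by $\xi,\eta$. They are continuous and strongly orthogonal, so $(\xi_t-x_+)(\eta_t-p_0(x_+))$ is a martingale. Its terminal value is nonpositive and vanishes only if $\xi=x_+$. If $\xi_t$ reaches $x_+$, this nonpositive martingale is absorbed at zero, and so $\xi=x_+$. Thus $\xi\le x_+$. Likewise $\xi\ge x_-$.

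Next let $X$ be any bounded wealth process. In periods 5 and 6 discounted wealth is an integral with respect to $W_1$. Jensen's inequality, given $\mathcal F_{t_4}$ and $U_5$, yields $\mathbb Eu(X_T)\le\mathbb E\bar u(X_{t_4})$. On the event that $H$ is selected, the inequalities $\bar u(X_{t_4})\le\bar f(yH)+yHX_{t_4}$ give $\mathbb E[\bar u(X_{t_4})|\mathcal F_{t_1}]\le v_H(X_{t_1})$. Jensen's inequality, given $\mathcal F_\tau$ and $U_1$, then gives $\mathbb Eu(X_T)\le\mathbb Ev_\beta(X_\tau)$.

The functions $v_b$ are concave on $\mathbb R$ and uniformly strongly concave near $J$. Also $X_\tau\in X_0+G$. Hence, for some $\kappa>0$,
$$\mathbb Eu(X_T)\le\mathbb Ev_\beta(\xi)+(X_0-x)\mathbb E\eta-\kappa\,\mathbb E\big[|X_\tau-\xi|^2\wedge1\big]. \tag{3.4}$$

For the reverse bound, let $z\in\bar{\mathcal I}$ and $y=p_H(z)$. The bounded claims $\bar I\big(y((H\vee m^{-1})\wedge m)\big)$ can be replicated on $[t_1,t_4]$ with bounded wealth. By the growth condition, their prices tend to $z$ and their expected $\bar u$-utilities tend to $v_H(z)$. Now replicate $\xi$ on $[0,\tau]$. Then choose $z$ slightly below $\xi$ from a fine finite grid, replicate such a claim, and leave the surplus in the bank. This gives $V_\beta(x)\ge\mathbb Ev_\beta(\xi)$.

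Together with (3.4), this proves the formula for $V_\beta$ and part 3. The estimate in part 2 follows from $\mathbb Ev_\beta(x)\le\mathbb Ev_\beta(\xi)$, $\mathbb Ev_0(\xi)\le v_0(x)$, and the boundedness of $v_b-v_0$ on $J$. $\Box$

Since $x_0$ was arbitrary, $V_0=v_0$ on all of $\bar{\mathcal I}$.

## 4 Markets that a scheme cannot distinguish

We shall restrict $\beta$ to smaller and smaller random sets, so that the variables $Y^j_\tau(c^\beta)$ become independent of $\beta$ while the optimal wealth does not.

For $S\subset\{1,\dots,N\}$, write $b_S=(b_i)_{i\in S}$. Call a compact set $F\subset Q$ *$S$-essential* if every continuous $g:F\to(-1,1)^S$ satisfies $g(b)=b_S$ at some $b\in F$. For $m\ge1$, let $\mathcal K_m$ be the family of continua (nonempty compact connected sets) that are $S$-essential for some $S$ with $m$ elements.

Brouwer's theorem gives $Q\in\mathcal K_N$. Taking $g$ constant shows that every member of $\mathcal K_m$ has diameter $2$. The next lemma is a version of a classical argument on the dimension of fibers; compare [14].

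**Lemma 4.1.** The family $\mathcal K_m$ is closed in the Hausdorff metric. If $M\in\mathcal K_{(d+1)m}$ and $\Phi:M\to\mathbb R^d$ is continuous, then $\Phi$ is constant on a subset of $M$ that belongs to $\mathcal K_m$.

**Proof:** Call $g$ a *witness* for $F$ if $g(b)\ne b_S$ on $F$. By Tietze's theorem a witness extends to a map $Q\to(-1,1)^S$, and it remains a witness near $F$. This proves closedness. Closed subsets and finite disjoint unions of inessential sets are inessential. A component of a compact set has arbitrarily small relatively clopen neighborhoods, so a compact set is inessential whenever all its components are.

Let $M$ be $S$-essential, and split $S$ into sets $S_0,\dots,S_d$ of size $m$. If the assertion fails, every fiber of $\Phi$ is $S_i$-inessential for every $i$. By compactness, the same holds for the preimage of every sufficiently small closed set.

Cover $\Phi(M)$ by $d+1$ finite families of such sets, with the sets in each family pairwise disjoint. For example, take the slightly shrunken cubes of $d+1$ fine grids shifted along the diagonal. The preimage of the $i$th family has an $S_i$-witness $g_i$, which we extend to $Q$. Then $(g_0,\dots,g_d)$ is an $S$-witness for $M$, a contradiction. $\Box$

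A *random continuum* is an $\mathcal F_\tau$-measurable map $M$ into the continua of $Q$. A *selection* of $M$ is an $\mathcal F_\tau$-measurable $\beta$ with $\beta\in M$ a.s. We use three standard facts.

- A random compact set has a sequence of selections that is a.s. dense in it [5].
- Over a complete probability space, a product-measurable set with nonempty sections in a Polish space has a measurable selection [5].
- A bounded sequence of random vectors has a measurably indexed subsequence that converges a.s. [9, Section 1.6].

The first part of the next proof is a representation of local operators in the spirit of Ponosov [21].

**Lemma 4.2.** Let $M$ be a random continuum that is a.s. either a singleton or a member of $\mathcal K_{(d+1)m}$. Let $\Psi$ map selections of $M$ to $\mathbb R^d$-valued $\mathcal F_\tau$-measurable variables. Assume that $\Psi$ is continuous in probability and that $\Psi\beta=\Psi\beta'$ a.s. on $\{\beta=\beta'\}$.

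Then there are a random continuum $M^*\subset M$ and a random vector $z$ such that $M^*\in\mathcal K_m$ wherever $M$ is not a singleton, and $\Psi\beta=z$ a.s. on $\{\beta\in M^*\}$ for every selection $\beta$ of $M$.

**Proof:** Let $(\beta_i)$ be a dense sequence of selections. We claim that, a.s., the points $(\beta_i,\Psi\beta_i)$ form the graph of a uniformly continuous map.

If not, there are $h>0$ and measurable indices $i_l,j_l$ such that $|\beta_{i_l}-\beta_{j_l}|\to0$ a.s., while $|\Psi\beta_{i_l}-\Psi\beta_{j_l}|>h$ for all $l$ on a fixed event of positive probability. Here locality allows random indices inside $\Psi$. Along a random subsequence, $\beta_{i_l}$ and $\beta_{j_l}$ converge to the same selection. This contradicts continuity.

The closure $\Gamma$ of these points is therefore a random compact set, and it is a.s. the graph of a continuous map on $M$. Approximating a selection $\beta$ by randomly indexed $\beta_i$ gives $(\beta,\Psi\beta)\in\Gamma$ a.s.

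Where $M$ is not a singleton, Lemma 4.1 provides $M^*\in\mathcal K_m$ and $z$ with $M^*\times\{z\}\subset\Gamma$. This condition is closed in $(\Gamma,M^*,z)$, so the pair can be chosen measurably. Elsewhere let $M^*\times\{z\}=\Gamma$. $\Box$

For a random continuum $M$, define
$$\Delta(M)=\inf\Big\{\big\|\max_{b\in M}|p_b(\xi)-\eta|\big\|_2:\ \xi\in J_0+G,\ \eta\in G^\perp\Big\}.$$
This number measures how far the markets selected from $M$ are from having a common optimizer. Passing from $M$ to $M^*$ may reduce it to zero, since the curves $p_b$, $b\in M^*$, may all pass through the optimal point. The following lemma repairs this.

**Lemma 4.3.** For every $h>0$ there is a constant $C_h$, depending only on $h$ and the curves $p_b$, with the following property. Let $B\in\mathcal F_\tau$ have positive probability. Let $M^*\subset M$ be random continua such that $M=\{0\}$ off $B$, and $M^*$ has diameter $2$ wherever $M$ is not a singleton.

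Then there are $A\in\mathcal F_\tau$ and a random continuum $M'\subset M$, equal to $M^*$ on $A$ and to a singleton off $A$, such that
$$\Delta(M)\le2h\sqrt{\mathbb P(B)}+C_h\Delta(M').$$

**Proof:** We first prove a deterministic estimate and then realize its setting with Brownian increments.

**Step 1:** A deterministic estimate.

The $e_i$ are analytic and linearly independent. By compactness, there is $\kappa>0$ such that $\max_\Xi|p_{b'}-p_{b''}|\ge\kappa$ whenever $|b'-b''|=2$ and $\Xi\subset J$ is a closed interval of length at least $h/(2L)$. Put $\sigma=\kappa/(4L^3)$. Choose $R$ such that every nonempty compact subset of $Q$ has a $\sigma$-net of $R$ of its points, with repetitions allowed.

Let $F\subset Q$ be a continuum with such a net $b_1,\dots,b_R$. Let $b',b''\in F$, with $|b'-b''|=2$ unless $F$ is a singleton. For real numbers $x_i,y_i,y$, put $\bar x=R^{-1}\sum_i x_i$ and
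$$e=\max_{i\le R}\max\big\{|p_{b'}(x_i)-y_i|,\ |p_{b''}(x_i)-y_i|,\ |p_{b_i}(x_i)-(2y-y_i)|\big\}.$$
We claim that
$$\max_{b\in F}|p_b(\bar x)-y|\le h\,\mathbf 1_{\{F\text{ is not a singleton}\}}+C_he. \tag{4.1}$$

Let $z(b)$ solve $p_{b'}(z)+p_b(z)=2y$. By (3.3), the map $z$ is $L^2$-Lipschitz, and $|x_i-z(b_i)|\le Le$. The set $\Xi=z(F)$ is a compact interval; let $\ell$ be its length. Since $p_{b'}(z(b'))=y$, every $b\in F$ satisfies
$$|p_b(z(b))-y|=|p_{b'}(z(b))-y|\le L\ell .$$
Also $|\bar x-z(b)|\le\ell+Le$. So the left side of (4.1) is at most $2L\ell+L^2e$. This settles the cases where $F$ is a singleton or $2L\ell\le h$.

Suppose that $2L\ell>h$. Then $\Xi\subset J$, because a root outside $J$ would be a root for every $b$. Each point of $\Xi$ is within $L^2\sigma+Le$ of some $x_i$, and $|p_{b'}(x_i)-p_{b''}(x_i)|\le2e$. Therefore
$$\kappa\le2e+2L(L^2\sigma+Le),$$
which gives $e\ge\kappa/(4+4L^2)$. As $\ell\le x_+-x_-$, (4.1) follows.

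**Step 2:** Construction of $M'$.

Choose selections $\beta',\beta''$ of $M^*$ that realize its diameter, and selections $\beta_1,\dots,\beta_R$ that form a $\sigma$-net of $M$. For $s<\tau$, let $\varrho_s$ be the largest distance between one of these $R+2$ selections and its conditional expectation given $\mathcal F_s$. Then $\|\varrho_s\|_2\to0$ as $s\uparrow\tau$.

Put $s'=(s+\tau)/2$. Let $U$ be a function of $W_{1,s'}-W_{1,s}$ that is uniform on $\{1,\dots,R\}$, and let $A=\{W_{2,\tau}>W_{2,s'}\}$. Define $M'=M^*$ on $A$ and $M'=\{\beta_U\}$ off $A$.

**Step 3:** Comparison of $\Delta(M)$ and $\Delta(M')$.

Take $\xi\in J_0+G$ and $\eta\in G^\perp$, and put $S=\max_{b\in M'}|p_b(\xi)-\eta|$. Let $\mathcal G=\mathcal F_s\vee\sigma(U)$ and $\mathcal H=\mathcal G\vee\sigma(A)$.

For $w\in L^2(\mathcal G)$, the variable $w-\mathbb E[w|\mathcal F_s]$ lies in $G$, while $w(\mathbf 1_A-\frac12)$ is an integral with respect to $W_2$. Consequently
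$$\mathbb E[\xi|\mathcal H]=\mathbb E[\xi|\mathcal G],\qquad \mathbb E[\eta|\mathcal G]=\mathbb E[\eta|\mathcal F_s].$$
So there are $\mathcal F_s$-measurable $x_i,y_i,y$ with
$$\hat\xi:=\mathbb E[\xi|\mathcal H]=x_U,\qquad \hat\eta:=\mathbb E[\eta|\mathcal H]=y_U\mathbf 1_A+(2y-y_U)\mathbf 1_{A^c}.$$
Moreover, $\xi-\hat\xi\in G$, $\bar x=\mathbb E[\xi|\mathcal F_s]\in J_0+G$, and $y=\mathbb E[\eta|\mathcal F_s]\in G^\perp$.

Let $\beta$ equal $\beta'$ on $A$ and $\beta_U$ off $A$. Define $\hat\beta$ in the same way from the conditional expectations of $\beta',\beta_1,\dots,\beta_R$ given $\mathcal F_s$. Then $\hat\beta$ is $\mathcal H$-measurable and $|p_{\hat\beta}(\xi)-\eta|\le S+L\varrho_s$. Both $p_{\hat\beta}(\hat\xi)$ and $\eta$ are orthogonal to $\xi-\hat\xi$, so (3.3) gives
$$L^{-1}\|\xi-\hat\xi\|_2^2\le\mathbb E\big[(\xi-\hat\xi)(p_{\hat\beta}(\hat\xi)-p_{\hat\beta}(\xi))\big]=\mathbb E\big[(\xi-\hat\xi)(\eta-p_{\hat\beta}(\xi))\big]. \tag{4.2}$$
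Hence $\|\xi-\hat\xi\|_2\le L\|S+L\varrho_s\|_2$, and
$$\|p_{\hat\beta}(\hat\xi)-\hat\eta\|_2\le\|p_{\hat\beta}(\hat\xi)-\eta\|_2\le(1+L^2)\|S+L\varrho_s\|_2 .$$
The same bound holds with $\beta''$ in place of $\beta'$.

The pair $(U,\mathbf 1_A)$ is independent of $\mathcal F_s$ and uniform on $2R$ values. Thus the two bounds control every term in $e$, formed with the conditional expectations of the selections. Returning to the selections themselves costs at most $L\varrho_s$. Applying (4.1) with $F=M(\omega)$ and enlarging $C_h$, we obtain
$$\Delta(M)\le\big\|\max_{b\in M}|p_b(\bar x)-y|\big\|_2\le h\sqrt{\mathbb P(B)}+C_h\big(\|S\|_2+\|\varrho_s\|_2\big).$$
Choose $s$ with $C_h\|\varrho_s\|_2\le h\sqrt{\mathbb P(B)}$. This choice does not involve $(\xi,\eta)$, so we may take the infimum over these pairs. $\Box$

**Theorem 4.4.** There is $\epsilon>0$, depending only on $(k,d)$, $J_0$ and the curves $p_b$, with the following property. For every scheme of size $(k,d)$ and every $B\in\mathcal F_\tau$ of positive probability, there is a random continuum $M$, equal to $\{0\}$ off $B$, such that:

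1. $X_\tau(c^\beta)$ is the same for all selections $\beta$ of $M$;
2. for every selection $\beta$ and every $x\in J_0$, there is a selection $\beta'$ with
$$\mathbb E\big[\mathbf 1_B|\xi(x,\beta)-\xi(x',\beta')|\big]\ge\epsilon\,\mathbb P(B)\quad\text{for all }x'\in J .$$

**Proof:** **Step 1:** The initial set.

Let $M_0=Q$ on $B$ and $M_0=\{0\}$ off $B$. Take $x\in J_0$, $\xi\in x+G$ and $\eta\in G^\perp$, and put $S=\max_{b\in M_0}|p_b(\xi)-\eta|$. The computation (4.2), with $\hat\xi=x$ and $\hat\beta=0$, gives $\|\xi-x\|_2\le L\|S\|_2$. On $B$ we have $|e_1(x)|\le2S+2L|\xi-x|$. Thus
$$\Delta(M_0)\ge\epsilon_0\sqrt{\mathbb P(B)},\qquad\epsilon_0=\frac{\min_{J_0}|e_1|}{2+2L^2}>0 .$$

**Step 2:** Induction along the chain.

Suppose that $j<k$ and that $M_j\subset M_0$ has three properties:

- it is a.s. a singleton or a member of $\mathcal K_{(d+1)^{k-j}}$;
- $Y^1_\tau,\dots,Y^j_\tau$ are the same for all its selections;
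- $\Delta(M_j)\ge\epsilon_j\sqrt{\mathbb P(B)}$.

By (A1) and (A2), Lemma 4.2 applies to $\Psi\beta=Y^{j+1}_\tau(c^\beta)$ and yields $M^*\subset M_j$. Apply Lemma 4.3 with $h=\epsilon_j/4$, and let $M_{j+1}=M'$.

All selections of $M_{j+1}$ lie in $M^*$ on $A$ and coincide off $A$. Hence they give the same $Y_\tau^{j+1}$. The three properties therefore hold for $j+1$, with $\epsilon_{j+1}=\epsilon_j/(2C_h)$. This number depends on neither the scheme nor $B$. Put $M=M_k$. Part 1 follows from (A1).

**Step 3:** Separation of the optimizers.

Let $\xi=\xi(x,\beta)$ and $\eta=p_\beta(\xi)$. Choose a selection $\beta^*$ that maximizes $|p_b(\xi)-\eta|$, and put $w=p_{\beta^*}(\xi)-\eta$. Then $\|w\|_2^2\ge\epsilon_k^2\mathbb P(B)$ and $|w|\le2L\mathbf 1_B$.

For $s<\tau$, let $A_s=\{W_{1,\tau}>W_{1,s}\}$. Let $\beta'$ equal $\beta^*$ on $A_s$ and $\beta$ elsewhere, and put $\xi'=\xi(x',\beta')$. The variable $g=(2\mathbf 1_{A_s}-1)\mathbb E[w|\mathcal F_s]$ lies in $G$. It is therefore orthogonal to $\eta$ and to $p_{\beta'}(\xi')$, so
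$$\mathbb E[gw\mathbf 1_{A_s}]=\mathbb E\big[g\,(p_{\beta'}(\xi)-p_{\beta'}(\xi'))\big]\le L\,\mathbb E\big[|g|\,|\xi-\xi'|\big].$$
As $s\uparrow\tau$, the left side tends to $\frac12\|w\|_2^2$, and $|g|\to|w|$ in $L^2$. Since $\xi,\xi'\in J$, the right side is at most $2L^2\mathbb E[\mathbf 1_B|\xi-\xi'|]+o(1)$, uniformly in $x'$. Part 2 follows with $\epsilon=\epsilon_k^2/(8L^2)$. $\Box$

Because $\epsilon$ does not depend on $B$, we can also handle the index $a$.

**Corollary 4.5.** Let $\hat X(c)=X^{a(c)}(c)$ come from schemes of size $(k,d)$ satisfying (A3). Then it is impossible that
$$\hat X_\tau(c^\beta)=m_\beta+s_\beta\,\xi(x_\beta,\beta) \tag{4.3}$$
for all $\beta$ with $\mathbb P(\beta\ne0)$ small, where the numbers $(m_\beta,s_\beta,x_\beta)$ tend to $(m_0,s_0,x_0)$ as $\mathbb P(\beta\neq0)\to0$ and $s_0>0$.

**Proof:** Apply Theorem 4.4 to the scheme with index $a(c^0)$, and let $O$ be its common output at time $\tau$. Every selection satisfies $\operatorname{dist}(c^\beta,c^0)\le2\delta T\,\mathbb P(B)$. Take $q>\max(1,1/\chi)$. By (A3) and Hölder's inequality,
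$$\mathbb E\big[\mathbf 1_B|\hat X_\tau(c^\beta)-O|\big]\le C\,\mathbb P(B)^{1-1/q+\chi}=o(\mathbb P(B))$$
as $\mathbb P(B)\to0$, uniformly over selections. Since $\xi$ takes values in $J$, (4.3) then gives
$$\mathbb E\big[\mathbf 1_B|\xi(x_\beta,\beta)-(O-m_0)/s_0|\big]=o(\mathbb P(B)),$$
again uniformly. For small $\mathbb P(B)$ we have $x_\beta\in J_0$, and this contradicts part 2 of Theorem 4.4. $\Box$

## 5 Solution

We begin with the solvable cases. They are essentially known [12, 13], and we verify them in the present setting.

**Theorem 5.1 (Verification).** Let $u$ be HARA. On $\mathcal M_0$, problem (2.3) with $x\in\mathcal I$ and problem (2.4) with $x\in\mathbb R$ are each solved by a scheme of size $(1,1)$. If $\alpha_0=0$, the same holds for (2.3) on $\mathcal M$.

**Proof:** Consider
$$dY=-\Big[\frac{\alpha_1-1}2(\mu+Z_1)^2+\frac12|Z|^2+\Big(1-\frac1{\alpha_1}\Big)r\Big]dt+Z'dW,\qquad Y_T=0, \tag{5.1}$$
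where the last term of the driver is omitted on $\mathcal M_0$.

For bounded terminal data, an equation with this driver has a unique solution with $Y$ bounded. Moreover, $\int Z'dW$ is a BMO martingale, with bounds uniform in $c$ [12, 16]. The stochastic exponential of a continuous BMO martingale is uniformly integrable and satisfies a reverse Hölder inequality, and the associated Girsanov transformation preserves BMO [15].

Linearize the difference of the equations for $c^m$ and $c$. Then $Y_t(c^m)-Y_t(c)$ is the conditional expectation, under such a change of measure, of an integral bounded by $C\int_t^T|c^m-c|(1+|Z|)\,ds$. This proves the locality in (A1) and, with the reverse Hölder inequality, (A2).

Take $\pi=\mathcal T(X)(\mu+Z_1)$. The resulting linear wealth equation keeps $\mathcal T(X)$ positive, so $X$ stays in $\mathcal I$. Uniqueness on $[0,t]$ gives the rest of (A1). By Itô's formula, $\Lambda=u'(X)e^Y$ satisfies
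$$d\Lambda=\Lambda\Big(-r\,dt-\mu\,dW_1+\sum_{i\ge2}Z_i\,dW_i\Big).$$
Thus $\mathbb E[\Lambda_TX'_T]=\Lambda_0X'_0$ for every bounded wealth process $X'$.

The same identity holds for $X$. Indeed, $\Lambda\mathcal T(X)$ is a constant multiple of the exponential of a BMO martingale, which settles the case $\alpha_1\ne0$. If $\alpha_1=0$, then $X$ is a BMO martingale under the measure with density $\Lambda_T/\Lambda_0$. Since $\Lambda_T=u'(X_T)$, concavity gives
$$\mathbb Eu(X'_T)\le\mathbb Eu(X_T)+\Lambda_0(X_0'-X_0). \tag{5.2}$$

Now stop trading when $|X|$ reaches $m$. The resulting terminal utilities are uniformly integrable. For $\alpha_1\ne1$, this follows because $u-u'\mathcal T/(\alpha_1-1)$ is constant and $\Lambda\mathcal T(X)$ is a uniformly integrable martingale. Interest earned after stopping changes $u'\mathcal T$ only by a bounded factor. For $\alpha_1=1$ we have $Y=0$ and $Z=0$, and $\log\mathcal T(X)$ has bounded coefficients. Hence $X$ is optimal for (2.3).

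For (2.4) on $\mathcal M_0$, start $X$ at $z=I(e^{-Y_0})$, so that $\Lambda_0=1$. Applying (5.2) to $X'-\gamma$, with $X'_0=x$, gives
$$\gamma+\mathbb Eu(X_T'-\gamma)\le x-z+\mathbb Eu(X_T).$$
The stopped versions of $x-z+X$ attain this bound in the limit. $\Box$

**Theorem 5.2.** Let $u$ be a utility and $x\in\mathcal I$.

1. Problem (2.3) has a semiclosed solution on $\mathcal M_0$ if and only if $u$ is HARA.
2. It has one on $\mathcal M$ if and only if $u$ is HARA with $\alpha_0=0$.

**Proof:** Sufficiency is Theorem 5.1.

Suppose that a semiclosed solution of size $(k,d)$ exists on a class containing the test markets, that $\bar u$ is not HARA, and that $x\in\bar{\mathcal I}$. Take $x_0=x$. Part 3 of Lemma 3.2 gives $\hat X_\tau(c^\beta)=\xi(x,\beta)$, contrary to Corollary 4.5. With $\rho_1=\rho_2=1$, this proves part 1.

A solution on $\mathcal M$ restricts to $\mathcal M_0$, so in part 2 we may assume that $u$ is HARA. Taking $\rho_1<\rho_2$ close to $1$, it remains to show that
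$$u\text{ HARA},\quad\alpha_0\ne0,\quad\rho_1<\rho_2\quad\Longrightarrow\quad\bar u\text{ is not HARA}. \tag{5.3}$$

If $\alpha_1=0$, then $\bar{\mathcal I}=\mathbb R$, so $\bar u$ could be HARA only by being exponential. But $\bar u'$ is a sum of two exponentials with different rates.

If $\alpha_1\ne0$, let $z=-\alpha_0/\alpha_1\neq0$. The two summands of $\bar u'$ are, where nonzero, multiples of powers of the distances to the distinct points $z/\rho_1$ and $z/\rho_2$. The larger of these points is the finite endpoint of $\bar{\mathcal I}$. Near it, $\bar u'$ is asymptotic to the corresponding summand. If $\bar u$ were HARA, then $\bar u'$ would equal that summand on all of $\bar{\mathcal I}$. The other summand does not vanish identically there, so (5.3) holds. $\Box$

**Theorem 5.3.** Let $u$ be a utility and $x\in\mathbb R$.

1. Problem (2.4) has a semiclosed solution on $\mathcal M_0$ if and only if $u$ is HARA.
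2. It has no semiclosed solution on $\mathcal M$.

**Proof:** Sufficiency in part 1 is Theorem 5.1. Let $\hat X$ be a semiclosed solution of size $(k,d)$.

**Step 1:** Control of the level $\gamma$.

In a family of test markets, put
$$\psi_\beta(\gamma)=\gamma+\sup_X\mathbb Eu(X_T-\gamma),$$
where $X$ runs over the bounded wealth processes in $c^\beta$ that start at $x$. This function is concave. Let $X^m$ be a maximizing sequence converging to $\hat X(c^\beta)$. Choose $\gamma_m$ such that $\gamma_m+\mathbb Eu(X^m_T-\gamma_m)\to\sup\psi_\beta$.

Suppose that $\psi_0$ has a unique maximizer $\gamma_0$ and is finite near it, and that $\psi_\beta\to\psi_0$ uniformly near $\gamma_0$ as $\mathbb P(\beta\ne0)\to0$. For each small $h>0$, we then have $\psi_\beta(\gamma_0)>\psi_\beta(\gamma_0\pm h)$ once $\mathbb P(\beta\ne0)$ is small. By concavity, a subsequence of $\gamma_m$ converges to a maximizer $\gamma_\beta$ of $\psi_\beta$, and $\gamma_\beta\to\gamma_0$.

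**Step 2:** Proof of part 1.

Suppose that $u$ is not HARA, and take $\rho_1=\rho_2=1$. Then $\psi_\beta(\gamma)=\gamma+V_\beta(x-\gamma)$. The function $v_0'$ decreases strictly from $\infty$ to $0$ on $\mathcal I$. Choose $x_0$ with $v_0'(x_0)=1$.

By Lemma 3.2, Step 1 applies with $\gamma_0=x-x_0$. Part 3 of that lemma, applied to $X^m-\gamma_m$, gives
$$\hat X_\tau(c^\beta)=\gamma_\beta+\xi(x-\gamma_\beta,\beta).$$
This contradicts Corollary 4.5.

**Step 3:** Proof of part 2.

By part 1, $u$ is HARA. If $u$ is exponential, then $\mathcal U$ is a continuous strictly increasing function of $\mathbb Eu$, and Theorem 5.2 applies.

Otherwise translate $u$ and add a constant, which changes $\mathcal U$ only by a constant. We may then assume that $u$ is homogeneous of some degree $\nu$, or that $u=C\log$.

Choose $\rho_1\in[1,e^{\delta T/12})$ with $\gamma_*:=\rho_1x-I(1)\ne0$. This is possible because $I(1)\ne0$. Build the test markets for the utility
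$$\tilde u=u(\cdot-\operatorname{sgn}\gamma_*),$$
with $\rho_2>\rho_1$. By (5.3), Sections 3 and 4 apply, and $V_\beta$, $v_0$, $\xi$, $\bar{\mathcal I}$ now refer to $\tilde u$. For $\gamma$ with the sign of $\gamma_*$, scaling gives
$$\psi_\beta(\gamma)=\gamma+|\gamma|^\nu V_\beta(x/|\gamma|),\quad\text{or}\quad\psi_\beta(\gamma)=\gamma+C\log|\gamma|+V_\beta(x/|\gamma|), \tag{5.4}$$
respectively.

For $\gamma$ near $\gamma_*$, we claim that
$$\psi_0(\gamma)\to\gamma+u(\rho_1x-\gamma)\quad\text{as }\delta'\downarrow0,\ \rho_2\downarrow\rho_1,$$
uniformly in the choice of the densities $H_l$. Not trading gives the lower bound. For the upper bound, put $\tilde H=\rho_1e^{-\int_0^Tr\,dt}\mathcal E(-\int\mu\,dW_1)_T$ and $y=u'(\rho_1x-\gamma)$. Then
$$\mathbb Eu(X_T-\gamma)\le\mathbb Ef(y\tilde H)+y\big(\rho_1x-\gamma\,\mathbb E\tilde H\big).$$
Both $\tilde H$ and $1/\tilde H$ tend to $1$ in every $L^q$, uniformly over $|\mu|\le\delta'$. The claim follows.

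The limit has a strict maximum at $\gamma_*$. By concavity, we can therefore fix $\delta'$ and $\rho_2$ so that all maximizers of $\psi_0$ lie in the interior of a small interval around $\gamma_*$, on which $\gamma\ne0$ and $\rho_ix-\gamma\in\mathcal I$ for $i=1,2$. On this interval $x/|\gamma|\in\bar{\mathcal I}$, so $\psi_0$ is analytic by (5.4). It is also concave and nonconstant there, so its maximizer $\gamma_0$ is unique.

Take $x_0=x/|\gamma_0|$. By (5.4) and Lemma 3.2, Step 1 applies. Part 3 of that lemma, applied to $X^m/|\gamma_m|$, gives
$$\hat X_\tau(c^\beta)=|\gamma_\beta|\,\xi(x/|\gamma_\beta|,\beta).$$
This again contradicts Corollary 4.5. $\Box$

Taking $u$ as in (2.5), we obtain the following result on the first open question of [13].

**Corollary 5.4.** For every $\theta>0$, $x\in\mathbb R$ and $\delta>0$, the unconstrained MMV problem has a semiclosed solution on $\mathcal M_0$ and none on $\mathcal M$.

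**Remark 5.5.** In the negative cases of Theorem 5.2, schemes of a fixed size cannot even approximate the solution uniformly. Take $B=\Omega$ in Theorem 4.4. For every scheme of size $(k,d)$, there is then a test market in which $X_\tau$ has $L^1$-distance at least $\epsilon/2$ from the optimal wealth $\xi(x,\beta)$. The number $\epsilon$ does not depend on the drivers of the scheme.

## 6 Comparison with the classical MV problem

With a random rate, the MMV value can still be reached through an infinite sequence of classical MV problems.

Fix $c\in\mathcal M$, and let $\mathcal X$ be the set of terminal wealths of portfolios with $\mathbb E\int_0^T\pi_t^2dt<\infty$. The standard estimate for linear BSDEs shows that $\mathcal X$ is a closed affine subspace of $L^2$. All its elements have the same price, so no two differ by a nonzero constant. Hence, with
$$\mathrm{MV}(\xi)=\mathbb E\xi-\frac\theta2\operatorname{Var}\xi,$$
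the function $\xi\mapsto\mathrm{MV}(\xi-w)$ has a unique maximizer on $\mathcal X$ for every $w\in L^2$. This is an MV problem with a liability, of the kind treated by BSDEs in [17, 18].

Let $\mathcal U$ be the MMV functional, and let $\gamma(\xi)$ solve $\theta\,\mathbb E(\gamma-\xi)^+=1$. By [20],
$$\mathcal U(\xi)=\max_{w\in L^2,\ w\ge0}\mathrm{MV}(\xi-w).$$
The maximum is attained at $w=(\xi-\gamma(\xi))^+$, and $\theta(\gamma(\xi)-\xi)^+$ is a supergradient of $\mathcal U$ at $\xi$. The next result is the usual estimate for the projected gradient method [1], written for this setting.

**Theorem 6.1.** Let $\xi_0\in\mathcal X$, and let $\xi_{j+1}$ maximize $\mathrm{MV}\big(\xi-(\xi_j-\gamma(\xi_j))^+\big)$ over $\mathcal X$. Then, for every $\xi\in\mathcal X$ and $j\ge1$,
$$\mathcal U(\xi)-\mathcal U(\xi_j)\le\frac{\theta\operatorname{Var}(\xi-\xi_0)}{2j}.$$
In particular, $\mathcal U(\xi_j)$ converges to the MMV value.

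**Proof:** Put $\Lambda_j=\theta(\gamma(\xi_j)-\xi_j)^+$. The function maximized at step $j$ is
$$\Phi_j(\xi)=\mathcal U(\xi_j)+\mathbb E[\Lambda_j(\xi-\xi_j)]-\frac\theta2\operatorname{Var}(\xi-\xi_j).$$
Thus $\Phi_j\le\mathcal U\le\Phi_j+\frac\theta2\operatorname{Var}(\cdot-\xi_j)$, and $\mathcal U(\xi_j)$ is nondecreasing. On $\mathcal X$ we also have $\Phi_j(\xi)=\Phi_j(\xi_{j+1})-\frac\theta2\operatorname{Var}(\xi-\xi_{j+1})$. Therefore
$$\mathcal U(\xi)-\mathcal U(\xi_{j+1})\le\frac\theta2\big[\operatorname{Var}(\xi-\xi_j)-\operatorname{Var}(\xi-\xi_{j+1})\big].$$
Summing over $j$ proves the claim. $\Box$

## 7 Concluding remarks

Within the class of utilities considered here, the HARA cases already solved by a single BSDE are the only ones that any finite well-posed chain can solve for all coefficients. For divergence preferences, an arbitrarily small random interest rate removes even these cases. The test markets need only a two-valued rate in a final period, together with a path-dependent risk premium.

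Three questions are not settled here. (1) Can (A3) be weakened so that finitely many constants may depend on the market in an arbitrary way? (2) Does the classification persist if the chain may use auxiliary noise on which the coefficients are forbidden to depend? (3) What is the best possible accuracy of a scheme as its size $(k,d)$ grows?
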